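# Logarithmic Cost and Congestion for Uniform Node-Capacitated Network Design, with Applications to Energy Efficient Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study network design in undirected graphs whose nodes have arbitrary costs and a common capacity. The task is to buy a cheap set of nodes that can carry given demands, none of which exceeds the capacity. Let $n$ be the number of nodes plus the number of requests. For a single sink we obtain an $O(\log n)$-approximation with $O(1)$ congestion, and this cost factor is optimal unless P = NP. For general request-pairs we obtain an $O(\log n)$-approximation with $O(\log n)$ congestion. For every fixed $\varepsilon>0$ we also obtain an $O(\log^{1+\varepsilon}n)$-approximation with $O(\log n/\log\log n)$ congestion. The best published (cost, congestion) factors that we know of are $(O(\log^2n),O(\log^3n))$ for a single sink and $(O(\log^4n),O(\log^{10}n))$ in general.

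Our algorithms are deterministic and round the natural flow LP. We show that, relative to this LP, polylogarithmic cost forces congestion $\Omega(\log n/\log\log n)$ for general pairs. For energy efficient routing with speed scalable routers that share one power function up to scaling, and for every fixed exponent $\alpha>1$, we get approximation ratios $O(\log n)$ for multicast and $O((\log n/\log\log n)^\alpha)$ for unicast.

## 1 Introduction

A router draws some power merely for being on, and further power that grows superlinearly with its speed. The first term rewards concentrating traffic on few routers, and the second rewards spreading it out.

The **Energy Efficient Vertex Routing Problem** (EEVRP) asks for the best compromise. We are given an undirected graph $G=(V,E)$ and $k$ request-pairs $(s_j,t_j)$ of unit demand, and must choose a path for each pair. A node $v$ lying on $f>0$ paths uses power $c_v(\sigma+f^\alpha)$, and an unused node uses none. The static power $\sigma\ge0$ and the constant $\alpha>1$ are common to all nodes, while the multipliers $c_v\ge0$ are arbitrary. The goal is to minimize total power. The multicast version, MEEVRP, is the case in which all $t_j$ coincide. We write $n=|V|+k$.

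When power is consumed on edges, Andrews, Antonakopoulos and Zhang [3] gave a polylogarithmic approximation. Later work achieved $O(1)$ for a single sink [6] and $O(\log^\alpha k)$ in general [4]. The node problem was first treated by Krishnaswamy, Nagarajan, Pruhs and Stein [15], who obtained $O(\log^{4\alpha+3}n)$ for MEEVRP and $O(\log^{12\alpha+5}n)$ for EEVRP. The bounds in their journal version [16] give $O(\log^{3\alpha+2}n)$ and $O(\log^{10\alpha+4}n)$, and we know of no later published improvement. We prove the following. All algorithms in this paper are deterministic and run in polynomial time.

**Theorem 1** *For every fixed $\alpha>1$, MEEVRP has an $O(\log n)$-approximation algorithm.*

**Theorem 2** *For every fixed $\alpha>1$, EEVRP has an $O((\log n/\log\log n)^\alpha)$-approximation algorithm.*

As in [3,15], these results come from a capacitated problem. In the **Multicommodity Node-Capacitated Network Design Problem** (MCNC), each node of an undirected graph has a cost $c_v\ge0$ and the same capacity $q$. Request $j$ has a demand $0<d_j\le q$. A *routing* gives each request one path, and a *splittable* routing may divide a request among several. The *load* of a node is the total demand on paths containing it. The *cost* of a routing is the cost of the nodes it uses, and its *congestion* is its maximum load divided by $q$. The optimum is the least cost of a routing with congestion at most 1, and we consider only feasible instances. In the single-sink version, SSNC, the common sink is free and uncapacitated.

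**Theorem 3** *SSNC has an $O(\log n)$-approximation algorithm with congestion $O(1)$.*

**Theorem 4** *MCNC has the following algorithms.*

*(a) An $O(\log n)$-approximation with congestion $O(\log n)$.*

*(b) For every integer $h\ge1$, an $O(k^{1/h}\log n\log\log n)$-approximation with congestion $O(h+\log n/\log\log n)$. If the output may be splittable, the congestion is $O(h)$.*

*In particular, for every fixed $\varepsilon>0$ there is an $O(\log^{1+\varepsilon}n)$-approximation with congestion $O(\log n/\log\log n)$.*

The table compares (cost, congestion) factors, with constants omitted.

| | [15] | [16] | This paper |
|---|---|---|---|
| SSNC | $(\log^3n,\ \log^4n)$ | $(\log^2n,\ \log^3n)$ | $(\log n,\ 1)$ |
| MCNC | $(\log^5n,\ \log^{12}n)$ | $(\log^4n,\ \log^{10}n)$ | $(\log n,\ \log n)$ and $(\log^{1+\varepsilon}n,\ \frac{\log n}{\log\log n})$ |

For large $q$, SSNC contains node-weighted Steiner tree, and hence set cover [14]. So does MEEVRP with multipliers, up to a factor of 2, when $\sigma\ge k^\alpha$. The cost factors in Theorems 1, 3 and 4(a) are therefore optimal up to constants unless P = NP [10].

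Theorems 3 and 4 hold relative to the value $\mathsf{LP}$ of the natural flow relaxation, given in Section 2. Against this benchmark, a trade-off of the kind in Theorem 4(b) is unavoidable.

**Theorem 5** *For all integers $h\ge1$ and $\Delta\ge2$, there is a unit-demand MCNC instance with $n\le(2\Delta)^{100h+6}$ in which every routing of congestion at most $h$, even a splittable one, costs more than $2^{-17}\sqrt\Delta\cdot\mathsf{LP}$.*

Thus congestion $h$ can force cost $\Omega(n^{1/(212h)})\cdot\mathsf{LP}$. Taking $\Delta$ to be a large constant power of $h$ shows that a polylogarithmic cost factor can force congestion $\Omega(\log n/\log\log n)$. This is an integrality gap and not a hardness result. We leave open whether cost $O(\log n)$ and congestion $O(\log n/\log\log n)$ can be achieved together.

### 1.1 Additional Related Results

The plan of first gathering terminals into clusters and then connecting the clusters is due to [3,4,15]. Our clusters grow by *spiders*, which Klein and Ravi [14] introduced for node-weighted Steiner tree and Guha et al. [13] analyzed against an LP. Gathering demand in logarithmically many rounds goes back at least to the cost-distance algorithm of [19].

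In buy-at-bulk network design, nodes have fixed costs and per-unit costs but no capacities. Gholami and Hajiaghayi [12] recently gave an $O(\log k)$-approximation for that problem relative to its flow LP. They pack centers at geometrically spaced cost scales and connect the centers by a spanner. Our algorithm for Theorem 4(b) has the same outline. Their guarantee bounds path lengths, and does not bound the load of any node.

If nodes may have unrelated power functions, the general algorithms of [11,17] apply. Their ratios grow linearly with the load at which static and dynamic power are equal.

We use several standard tools: exponential potentials for packing constraints [20,22], the greedy spanner [1], and the barrier method of Batson, Spielman and Srivastava [7]. The barrier method was combined with additional linear constraints in [8]. The instance in Theorem 5 combines labels with high girth, as do the lower bounds in [2,9].

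### 1.2 Overview of Technical Results

The algorithms of [15,16] nest several approximation procedures, so their logarithmic losses multiply. We run a single process under one potential function. The potential is a soft maximum of the node loads, including the load we expect unrouted requests to cause later. Its gradient gives every node a *price*.

The clusters are small, with demand $O(q/\log n)$ each. The process has $O(\log n)$ stages, one per cost scale $r$. In stage $r$ we merge clusters by spiders of low price, and then route the requests whose LP paths cost about $r$. The main fact is that the number $N_r$ of clusters satisfies $\sum_r rN_r=O(\log n)\cdot\mathsf{LP}$. So in every stage we can afford a constant number of new paths per cluster.

The obstacle special to node capacities is that the center of a spider may be overloaded. We pay for a heavily loaded center out of the load reserved for the terminals that move there. These terminals are then *frozen* and never move again. Only the small fraction that will be routed last may move on. Hence no terminal pays twice.

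For a single sink, it remains to buy one path per cluster. For general pairs, we must route a demand graph on the clusters using few new paths. The algorithms of [4,15] choose such paths by random sampling ("hallucination"), at a logarithmic loss in cost. We choose them one at a time, guided by the prices. The barrier method gives Theorem 4(a). A greedy spanner that tolerates changing prices gives Theorem 4(b).

The potential also bounds the cost-weighted total load. As a result, cost factor $\rho$ and congestion $\beta$ give an energy ratio of $O(\rho+\beta^\alpha)$, where the reduction in [15] gives $O(\rho\beta^\alpha)$.

## 2 Single-Sink Node-Capacitated Network Design

This section proves Theorem 3. Everything outside Subsection 2.5 is written for both SSNC and MCNC, and is reused in Section 3.

For MCNC, let $\mathcal P_j$ be the set of $s_j$-$t_j$ paths, and call $s_j$ and $t_j$ the *terminals* of request $j$. For SSNC, discard requests that start at the sink and delete the sink. Then let $\mathcal P_j$ be the set of paths from $s_j$ to a neighbor of the sink; here $s_j$ is the only terminal of request $j$.

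The LP chooses a probability distribution on each $\mathcal P_j$. Let $f_j(v)$ be the probability that the path of request $j$ contains $v$. The LP is

$$\min\ c\cdot x\quad\text{s.t.}\quad f_j(v)\le x_v\le1\ \ \forall j,v,\qquad \sum_jd_jf_j(v)\le q\,x_v\ \ \forall v.$$

It can be solved in arc form and decomposed into polynomially many paths. Its value $\mathsf{LP}$ is at most the optimum.

**Definition 6** *A routing is $(\rho,\beta)$-good if its cost is at most $\rho\cdot\mathsf{LP}$, its congestion is at most $\beta$, and $\sum_vc_v\,\mathsf{load}(v)\le\beta q\cdot\mathsf{LP}$.*

We prove Theorems 3 and 4 in this stronger form.

**Normalization.** Fix an optimal LP solution and delete the nodes with $x_v=0$. Move every terminal to its own new leaf, with cost 0 and $x=1$. Enlarge $n$ by a constant factor so that it is at least 16 and at least the number of nodes. Now replace $c_v$ by $c_v/(2\,\mathsf{LP})+1/(2n)$, reading the first term as 0 if $\mathsf{LP}=0$. Then

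$$c\cdot x\le1,\qquad c_v\ge\frac1{2n},$$

and terminals cost exactly $1/(2n)$. Each original cost is at most $2\,\mathsf{LP}$ times the new one. So it suffices to prove goodness for the new costs, with 1 in place of $\mathsf{LP}$.

Let $\lambda=\ln n$ and $\theta=10^{-3}$. We view $f_j$ and $\mathsf{load}$ as vectors indexed by nodes, so $c\cdot f_j$ is the expected cost of the LP path of $j$. For a node set $S$, we write $c(S)$ for its cost and $\mathbf 1_S$ for its indicator vector.

### 2.1 Roadmap

A request is *large* if $d_j>\theta q/\lambda$, and *small* otherwise. A large request can afford a path of its own, and we deal with these in Subsection 2.2. Small requests are handled in stages, each with two phases.

**Clustering Phase.** Clusters of unrouted terminals are merged, using the prices of Subsection 2.3. We describe this phase and state its guarantee, Theorem 12, in Subsection 2.4. The proof is in Subsection 2.6.

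**Routing Phase.** The requests belonging to the current stage are routed, and their terminals leave their clusters. The single-sink version is in Subsection 2.5.

### 2.2 Routing the Large Requests

We use two known rounding results. The first is derandomized path rounding [20], whose short proof we include.

**Lemma 7** *Suppose that a splittable routing has congestion at most $\beta$, satisfies $c\cdot\mathsf{load}\le\beta q$, and has all demands at most $\delta q$. For any $\xi>1$, we can select one of its paths for each request so that $c\cdot\mathsf{load}\le2\beta q$ and the congestion is at most $(\beta\xi+2\delta\lambda)/\ln\xi$.*

**Proof:** Select the paths independently according to the splittable routing. Then $Y_v=\mathsf{load}(v)/(\delta q)$ is a sum of independent $[0,1]$ variables with mean at most $\beta/\delta$, so $\mathbb E[\xi^{Y_v}]\le e^{\xi\beta/\delta}$. Hence

$$\frac{c\cdot\mathsf{load}}{2\beta q}+\sum_v\xi^{Y_v}e^{-\xi\beta/\delta-2\lambda}$$

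has expectation at most $1/2+1/n<1$. The method of conditional expectations finds an outcome in which it is below 1. □

**Theorem 8 ([21])** *Given a single-source flow $\varphi$ meeting demands $d_j$ in a digraph with nonnegative arc costs, one can efficiently find an unsplittable flow of no larger cost that sends at most $2\varphi(e)+\max_jd_j$ through each arc $e$.*

**Lemma 9** *We can find an $(O(\lambda),\beta)$-good routing of the large requests, where $\beta=O(1)$ for SSNC, $\beta=O(1)$ for MCNC with splittable output, and $\beta=O(\lambda/\ln\lambda)$ for MCNC with unsplittable output.*

**Proof:** The LP routing has congestion at most 1 and $c\cdot\mathsf{load}\le q$. For SSNC, split each node into an arc, reverse the flow, and apply Theorem 8. For unsplittable MCNC, apply Lemma 7 with $\delta=1$ and $\xi=\lambda$. For splittable MCNC, cut each request into equal pieces of size between $\theta q/(2\lambda)$ and $\theta q/\lambda$, and apply Lemma 7 with $\delta=1/\lambda$ and $\xi=e$.

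In every case $c\cdot\mathsf{load}\le2q$, and each path carries at least $\theta q/(2\lambda)$. So the paths cost at most $4\lambda/\theta$ in total. □

### 2.3 Scales and Prices

From now on all requests are small. Give request $j$ the *weight*

$$w_j=\max\{\lambda d_j/q,\ \theta/k\}\in[\theta/k,\theta].$$

Its *scale* $r_j$ is the least integer power of 4 such that its LP path costs at most $r_j$ with probability at least $1/2$. By minimality, the path costs more than $r_j/4$ with probability more than $1/2$. A terminal $a$ inherits $w_a$, $f_a$ and $r_a$ from its request. The LP constraints give $\sum_jw_jf_j\le(\lambda+\theta)x$. Therefore

$$\sum_aw_af_a\le4\lambda x,\qquad\sum_aw_a\,(c\cdot f_a)\le4\lambda,\qquad\frac1{2n}\le r_a\le8\,c\cdot f_a\le8.\tag{1}$$

There is one stage for each power of 4 in $[1/(2n),8]$, in increasing order. Stage $r$ routes the requests of scale $r$.

A terminal is *live* until its request is routed. The live terminals are partitioned into *clusters*. A cluster $X$ has weight $w(X)=\sum_{a\in X}w_a$ and a *center* node. Each $a\in X$ has a *trail* $R_a$, which is a connected set of bought nodes containing $a$ and the center. It also has a coefficient $\kappa_a$. Initially we buy all terminals, and each is the center of its own cluster, with $R_a=\{a\}$ and $\kappa_a=1$.

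Define

$$g_a=f_a+\mathbf 1_{R_a},\qquad z=y+\sum_{a\text{ live}}\kappa_aw_ag_a.$$

The sum is the load reserved for live terminals. The vector $y\ge0$ starts at zero, and the routing phases use it to record load they have committed. To *retire* a terminal is to remove it from its cluster and from this sum. Empty clusters are discarded.

The potential is

$$\Phi(z)=c\cdot z+12\ln\sum_ve^{z_v/12}.$$

The vector of *prices* is its gradient $m=c+p$, where $p$ is the probability vector with $p_v\propto e^{z_v/12}$. The price of a node set $S$ is $m(S)=m\cdot\mathbf 1_S$, and the price of a terminal is $\pi_a=m\cdot g_a$. Within a step of an algorithm, prices always refer to the state just before the step. We ignore the rounding of reals to polynomially many bits, which affects only constants.

**Lemma 10** *The potential has the following properties.*

*(i) Initially $\Phi\le28\lambda$.*

*(ii) For $z\ge0$, we have $0\le m\cdot z\le c\cdot z+\max_vz_v\le\Phi(z)$.*

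*(iii) For $u,u'\in[0,4]^V$, we have $\Phi(z+u-u')-\Phi(z)\le2\,m\cdot u-\frac12\,m\cdot u'$.*

**Proof:** Initially $g_a\le2f_a$, so $z\le8\lambda x$ by (1), and $\Phi\le8\lambda+8\lambda+12\lambda$. Part (ii) is immediate. For (iii), each coordinate moves by at most 4 along the segment from $z$ to $z+u-u'$. So each price stays within a factor $e^{2/3}<2$ of its initial value. Integrating the gradient along the segment gives the bound. □

All three of our routing procedures are analyzed through the next claim.

**Claim 11** *Suppose that $\Phi=O(\lambda)$ after the last stage. Suppose also that the load vector of the small requests, computed with $w_j$ in place of $d_j$, is at most $\gamma y$. Then their true load has congestion $O(\gamma)$ and satisfies $c\cdot\mathsf{load}=O(\gamma q)$.*

**Proof:** Since $d_j\le qw_j/\lambda$, the true load is at most $(\gamma q/\lambda)y$. At the end $z=y$, so Lemma 10(ii) applies. □

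### 2.4 Finding a Good Clustering

In stage $r$, a cluster is *active* if its weight is at most $\theta$, its center costs at most $r$, and it was not created by a merge in this stage. An active cluster $X$ *reaches* a node $v$ if all of the following hold.

- **(R1)** There is a path from the center of $X$ to $v$ whose nodes other than $v$ have total price at most $4r$.
- **(R2)** The terminals $a\in X$ with $\pi_a\ge m_v/8$ have weight at least $w(X)/3$.
- **(R3)** The terminals $a\in X$ with $c\cdot f_a\ge c_v/24$ have weight at least $w(X)/3$.

The first condition gives a short leg for a spider. The other two ensure that the terminals can pay for its center.

**Algorithm 1** Clustering phase of stage $r$

While some node $v$ is reached by at least $12(1+m_v/r)$ active clusters:

1. Select these clusters one at a time, until their total weight is at least 1 or none is left.
2. For each selected cluster, buy a path as in (R1), and add it to the trails of all terminals of that cluster.
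3. Merge the selected clusters into one cluster with center $v$. The merge is *heavy* if this cluster has weight at least 1, and *light* otherwise.
4. If the merge is heavy, list its terminals by nonincreasing scale, and take the shortest prefix of weight more than $\theta$. *Freeze* every terminal outside this prefix, setting $\kappa_a=\theta$.

Every iteration reduces the number of clusters, so the phase takes polynomial time. Let $N_r$ be the number of clusters when it ends.

**Theorem 12** *Suppose that the routing phase of each stage $r$ retires exactly the terminals of scale $r$, and leaves the clusters, trails and coefficients of the other terminals otherwise unchanged. Then, however it changes $y$, the following hold with absolute constants.*

*(i) After each clustering phase, all clusters have weight at most $1+\theta$, and all coefficients lie in $\{\theta,1\}$.*

*(ii) $\sum_rrN_r=O(\lambda)$.*

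*(iii) The nodes bought initially and in clustering phases cost $O(\lambda)$.*

*(iv) The increases in $\Phi$ caused by merges sum to $O(\lambda)$.*

### 2.5 Routing from Clusters to the Sink

A *cheap path* of request $j$ is a path $P_j$ of least price among its LP paths of cost at most $r_j$. These paths have total probability at least $1/2$, so

$$c(P_j)\le r_j,\qquad m(P_j)\le2\,m\cdot f_j.\tag{2}$$

**Proof of Theorem 3:** In the routing phase of stage $r$, consider the clusters one at a time. Let $A$ be the set of terminals of scale $r$ in the current cluster, and suppose that it is nonempty. Choose $a^*\in A$ of least price, and buy a cheap path $P$ of its request. Route each $a\in A$ on a path $Q_a$ inside the connected set $R_a\cup R_{a^*}\cup P$. By (2),

$$m(Q_a)\le\pi_a+2\pi_{a^*}\le3\pi_a.$$

Add $\frac\theta{12}\sum_{a\in A}w_a\mathbf 1_{Q_a}$ to $y$, and retire $A$. By Theorem 12(i), Lemma 10(iii) applies to this step. It shows that $\Phi$ changes by at most

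$$\sum_{a\in A}w_a\Big(2\cdot\frac\theta{12}\cdot3\pi_a-\frac\theta2\pi_a\Big)=0.$$

So the final potential is $O(\lambda)$, by Lemma 10(i) and Theorem 12(iv). Claim 11 applies with $\gamma=12/\theta$. The cheap paths cost at most $\sum_rrN_r=O(\lambda)$. Together with Theorem 12(iii) and Lemma 9, this gives an $(O(\log n),O(1))$-good routing. □

### 2.6 Proof of Theorem 12

Part (i) is immediate, since a merge stops adding clusters of weight at most $\theta$ once it has weight 1. For the other parts we first record two invariants.

**Claim 13** *In the clustering phase of stage $r$, every terminal $a$ of an active cluster is unfrozen and has $c(R_a)\le3r$.*

**Proof:** When a terminal is frozen, its cluster contains unfrozen terminals of total weight more than $\theta$ whose scales are at least its own. These are live in every clustering phase in which it is live. So its cluster stays inactive for as long as it is live.

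For the second statement, we show by induction that at the start of stage $r$, every trail costs at most $2r$ if its center is not counted. This holds initially. It implies $c(R_a)\le3r$ in active clusters. A terminal takes part in at most one merge per stage. After that merge, its trail without the new center costs at most $3r+4r\le2\cdot4r$, by (R1) and $c\le m$. □

The next lemma is the only place where we need the LP to exhibit spiders.

**Lemma 14** *When the clustering phase of stage $r$ ends, at most $1728/r$ clusters are active.*

**Proof:** Fix an active cluster $X$. We choose $a\in X$ such that the terminals $a'\in X$ with $\pi_{a'}\ge\pi_a$ have weight at least $w(X)/3$, and so do those with $c\cdot f_{a'}\ge c\cdot f_a$. Such an $a$ exists, because the terminals violating either one of these requirements have weight less than $w(X)/3$.

Draw an LP path $P$ for the request of $a$, and orient it away from $a$. Since $r_a\ge r$, Markov's inequality shows that with probability at least $\frac12-\frac18-\frac18=\frac14$,

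$$c(P)>r/4,\qquad c(P)\le8\,c\cdot f_a,\qquad m(P)\le8\,m\cdot f_a.$$

Suppose that this event occurs. Consider the walk whose first part is a simple path in $R_a$ from the center to $a$, and whose second part is $P$. Every node $v$ on the walk has $m_v\le8\pi_a$. It also has $c_v\le24\,c\cdot f_a$; in the first part this follows from Claim 13 and (1). By the choice of $a$, all these nodes satisfy (R2) and (R3).

Give a node $v$ length $p_v$ in the first part, and length $m_v$ in the second. Take the shortest prefix of the walk with length at least $r/4$. It exists because $c(P)>r/4$. The nodes preceding any node of this prefix have total price at most $c(R_a)+r/4\le4r$. So $X$ reaches every node of the prefix. The prefix still has length at least $r/4$ if each node's length is capped at $r$.

Nodes of the first part cost at most $3r$, and $v$ lies on $P$ with probability at most $x_v$. Taking expectations,

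$$\frac r{16}\le\sum_{v\text{ reached by }X}\Big(\mathbf 1[c_v\le3r]\min\{p_v,r\}+x_v\min\{m_v,r\}\Big).\tag{3}$$

Let $n_v$ be the number of active clusters that reach $v$. Since the phase has ended, $n_v<12(1+m_v/r)$. Hence $n_v\min\{m_v,r\}\le24m_v$. If $c_v\le3r$, then also $n_v<12(4+p_v/r)$, and so $n_v\min\{p_v,r\}\le60p_v$. Summed over all active clusters, the right side of (3) is therefore at most

$$60\sum_vp_v+24\,m\cdot x\le60+48=108.$$

This proves the lemma. □

For a merge at node $v$ in stage $r$, let $\nu$ be the number of clusters selected. Let $\Gamma$ be the sum of $\nu r$ over all merges. A light merge selects every cluster that reaches $v$, so

$$r+m_v\le\nu r/12.\tag{4}$$

A heavy merge has $\nu\ge1/\theta\ge12$. It leaves weight at most $2\theta$ unfrozen, and $\frac13-2\theta\ge\frac14$. So by (R2) and (R3), the set $F$ of terminals that it freezes satisfies

$$\sum_{a\in F}w_a\pi_a\ge\frac{m_v}{32},\qquad\sum_{a\in F}w_a\,(c\cdot f_a)\ge\frac{c_v}{96}.\tag{5}$$

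No terminal is frozen twice, by Claim 13. With (1), this gives

$$\sum_{\text{heavy merges}}c_v\le384\lambda.\tag{6}$$

**Claim 15** *Both $\Sigma:=\sum_rrN_r$ and $\Gamma$ are $O(\lambda)$.*

**Proof:** The clusters selected in stage $r$ all existed when the stage began. There are at most $N_{r/4}$ of them, or at most $n$ in the first stage, where $r<2/n$. Thus $\Gamma\le2+4\Sigma$.

Each cluster counted in $N_r$ is of at least one of three kinds.

- *It is active.* By Lemma 14, such clusters contribute $O(1)$ per stage to $\Sigma$, and $O(\lambda)$ in total.
- *Its weight exceeds $\theta$.* Such clusters contribute at most $\frac1\theta\sum_aw_a\sum_{r\le r_a}r\le\frac4{3\theta}\sum_aw_ar_a$. This is $O(\lambda)$ by (1).
- *It was created by a merge in stage $r$, or its center costs more than $r$.* An initial cluster is never of this kind, since terminals cost $1/(2n)$. A cluster created at $v$ in stage $r_0$ contributes at most $r_0+\frac43c_v$ in this way over all stages. By (4), (6) and $\nu\ge12$, the total is at most $\Gamma/9+O(\lambda)$.

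Hence $\Sigma\le O(\lambda)+(2+4\Sigma)/9$, and the claim follows. □

This proves part (ii). A merge buys nodes of cost at most $4\nu r+c_v$, so part (iii) follows from (4), (6) and Claim 15. Part (iv) follows from Claim 15 and the next claim.

**Claim 16** *A merge increases $\Phi$ by at most $\nu r$.*

**Proof:** Before the merge, all terminals involved have coefficient 1. Let $\kappa'_a$ and $R'_a$ be the new coefficients and trails. Then $z$ changes by $u-u'$, where

$$u=\sum_a\kappa'_aw_a\mathbf 1_{R'_a\setminus R_a},\qquad u'=(1-\theta)\sum_{a\in F}w_ag_a,$$

and $F$ is empty for a light merge. Both vectors lie in $[0,4]^V$, and $m(R'_a\setminus R_a)\le4r+m_v$ for every $a$.

For a light merge, $m\cdot u\le4r+m_v\le\nu r/3$ by (4), and Lemma 10(iii) gives the claim.

For a heavy merge, $\sum_a\kappa'_aw_a\le2\theta+\theta(1+\theta)\le4\theta$. By (5) and Lemma 10(iii), the increase is at most

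$$8\theta(4r+m_v)-\frac{(1-\theta)m_v}{64}\le32\theta r\le\nu r.$$

This completes the proof of the claim, and of Theorem 12. □

## 3 Multicommodity Node-Capacitated Network Design

We now prove Theorems 4 and 5. The treatment of large requests and the clustering phases are unchanged, so only the routing phase needs to be replaced.

### 3.1 Roadmap

Fix a stage $r$. For a request $j$ of scale $r$ with terminals $a$ and $a'$, put $g_j=g_a+g_{a'}\in[0,4]^V$ and $\pi_j=m\cdot g_j$. To *buy a link* for $j$ is to buy a cheap path $P_j$ at the current prices. The link is the node set $L=R_a\cup P_j\cup R_{a'}$. By (2), at the time of purchase,

$$\text{the newly bought nodes cost at most }r,\qquad m(L)\le\pi_j.\tag{7}$$

A link is connected and contains the centers of the clusters of $a$ and $a'$. We regard it as an edge between these clusters. If the two clusters of any request are joined by a path of links, then the request has a path in $G$ inside the union of those links and its own two trails.

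By Theorem 12(ii), buying $O(N_r)$ links in each stage costs $O(\lambda)$ in total. Subsection 3.2 shows that this many links suffice for congestion $O(\log n)$. Subsection 3.3 lowers the congestion by buying more.

### 3.2 Connecting Clusters by a Sparsifier

We need the lower barrier of [7]. The following is their Lemma 3.4 together with the averaging bound in the proof of their Lemma 3.5, for $\epsilon_L=1$ and $\delta_L=1/2$.

**Theorem 17 ([7])** *Let $\sum_j\psi_j\psi_j^{\mathsf T}=I$, and let $A$ be positive definite with $\operatorname{tr}A^{-1}\le1$. One can compute reals $b_j$ with $\sum_jb_j\ge1$ such that, whenever $b_j>0$, the matrix $A'=A-\frac12I+\psi_j\psi_j^{\mathsf T}/b_j$ is positive definite and has $\operatorname{tr}(A')^{-1}\le1$.*

**Theorem 18 ([5,18])** *Consider at most $n$ commodities in an undirected edge-capacitated graph. If the capacity of every cut is at least the demand it separates, then one can efficiently route all demands splittably, exceeding capacities by a factor $O(\log n)$.*

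Let $D$ be the set of requests of scale $r$ whose terminals lie in different clusters. They form a multigraph on the clusters with edge weights $w_j$. Let $\chi_j$ be the signed incidence vector of edge $j$, let $\mathcal L=\sum_{j\in D}w_j\chi_j\chi_j^{\mathsf T}$ be the Laplacian, and let $N'\le N_r$ be its rank. At most $2N'$ clusters are non-isolated, so $W:=\sum_{j\in D}w_j\le2N'$ by Theorem 12(i).

We work in the range of $\mathcal L$, where the vectors $\psi_j=\sqrt{w_j}\,\mathcal L^{-1/2}\chi_j$ satisfy $\sum_j\psi_j\psi_j^{\mathsf T}=I$. If $D$ is empty, the loop below does nothing.

**Algorithm 2** Routing phase for Theorem 4(a)

Set $A=N'I$, and repeat $4N'$ times:

1. Compute the numbers $b_j$ of Theorem 17, and let $\Pi=\sum_{j\in D}w_j\pi_j$.
2. Choose $j\in D$ with $b_j\ge\frac{w_j\pi_j}{2\Pi}+\frac{w_j}{2W}$, and replace $A$ by the corresponding $A'$.
3. Buy a link $L$ for $j$, and give it capacity $\omega=w_j/(N'b_j)$.
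4. Add $\frac\theta{64}\omega\mathbf 1_L$ to $y$. Decrease the coefficient of every terminal of $D$ by $\theta/(8N')$.

Finally, retire each terminal $a$ of scale $r$, and add $\frac\theta2w_a\mathbf 1_{R_a}$ to $y$.

The choice in step 2 is possible because the right sides sum to 1.

**Lemma 19** *Algorithm 2 does not increase $\Phi$. For every cut of the clusters, the capacity of the links crossing it is at least the weight of the requests of $D$ crossing it.*

**Proof:** The choice of $j$ gives $\omega\le2W/N'\le4$ and $\omega\pi_j\le2\Pi/N'$. Step 4 subtracts $\frac\theta{8N'}\sum_{j\in D}w_jg_j$ from $z$, and the entries of this vector are at most $\theta$. By Lemma 10(iii) and (7), an iteration changes $\Phi$ by at most

$$2\cdot\frac\theta{64}\cdot\frac{2\Pi}{N'}-\frac12\cdot\frac{\theta\,\Pi}{8N'}=0.$$

After the loop, every coefficient is still at least $\theta/2$. So the final step increases no coordinate of $z$, and does not increase $\Phi$.

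The final matrix is $-N'I+\sum\psi_j\psi_j^{\mathsf T}/b_j$, where the sum is over the iterations, and it is positive definite. Hence $\sum\omega\,\chi_j\chi_j^{\mathsf T}\succeq\mathcal L$. Evaluating both sides on the indicator vector of a cut gives the second statement. □

**Proof of Theorem 4(a):** In each stage, use Lemma 19 and Theorem 18 to route the weights $w_j$ of $D$ splittably over the links, with each link carrying $O(\lambda)$ times its capacity. A request with both terminals in one cluster uses only its trails. Convert these flows to paths in $G$ as in Subsection 3.1. The weighted load of the stage is at most

$$\sum_{a:\,r_a=r}w_a\mathbf 1_{R_a}+O(\lambda)\sum_{\text{links}}\omega\mathbf 1_L,$$

which is $O(\lambda)$ times the amount added to $y$.

The final potential is $O(\lambda)$, by Lemma 10(i), Theorem 12(iv) and Lemma 19. So Claim 11 applies with $\gamma=O(\lambda)$. Lemma 7, with $\delta=1/\lambda$ and $\xi=e$, makes the routing unsplittable at a constant-factor loss and without using new nodes. The links cost at most $\sum_r4rN_r=O(\lambda)$. Together with Theorem 12(iii) and Lemma 9, we get an $(O(\log n),O(\log n))$-good routing. □

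### 3.3 Connecting Clusters by a Spanner

If prices were fixed, we could run the greedy spanner algorithm: scan the requests by increasing price, and buy a link only when no path of at most $2h-1$ links exists. But prices change, and this causes two problems.

First, a link can become too expensive to use. So we place a small *deposit* of artificial load on each link. Removing the deposit after the price has risen lowers the potential enough to pay for a replacement. Second, links are no longer bought in order of price. We show that they are bought almost in order, which loses a factor $O(\log\log n)$.

Let $C\ge1$ be an absolute constant such that

$$28\lambda+(\text{sum of the increases in }\Phi\text{ caused by merges})+\sum_r(1+16rN_r)\le C\lambda.\tag{8}$$

By Theorem 12, $C$ can be fixed independently of the routing phases. Set

$$J=\lceil\log_2(4C\lambda^2/\theta)\rceil=O(\log\log n),\qquad\mu=Jk^{1/h}.$$

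The algorithm keeps a *pool* of links, which is empty at the start of each stage. Each link has a *level*, which is an integer power of 2.

**Algorithm 3** Routing phase for Theorem 4(b)

While some request of scale $r$ is unrouted:

1. If some pool link $L$ has $m(L)$ greater than 8 times its level, remove it from the pool, subtract its deposit from $y$, and start the next iteration. Its nodes remain bought.
2. Let $W$ be the total weight of the unrouted requests of scale $r$, and let $j$ be one of least price. Let $\ell$ be the least power of 2 that is at least $\max\{\pi_j,\ 1/(\lambda W)\}$.
3. If the clusters of $j$ coincide, or are joined by a path of at most $2h-1$ pool links of level at most $\ell$, route $j$ on a path $Q$ inside these links and its two trails. Add $\frac\theta{128h}w_j\mathbf 1_Q$ to $y$, and retire both terminals.
4. Otherwise, buy a link $L$ for $j$ and put it in the pool with level $\ell$. Add its deposit $\frac r{\mu\ell}\mathbf 1_L$ to $y$.

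**Lemma 20** *Suppose that at some point of this phase $B$ links have been bought, and $S$ of them are in the pool. Then the phase has so far increased $\Phi$ by at most $1+\frac r\mu(4S-2B)$.*

**Proof:** By (1), $\ell\ge\pi_j\ge2\,c\cdot f_j\ge r/4$. So deposits have entries at most 4, and Lemma 10(iii) applies to every step. By (7), each of the $B$ purchases raises $\Phi$ by at most $2r/\mu$. Each of the $B-S$ removals lowers it by at least $4r/\mu$.

In step 3, every link used has price at most $8\ell$, so

$$m(Q)\le\pi_j+8(2h-1)\ell\le16h\ell\le32h\Big(\pi_j+\frac1{\lambda W}\Big).$$

Retiring the two terminals subtracts at least $\theta w_jg_j$ from $z$. Hence the step raises $\Phi$ by at most

$$\frac{\theta w_j}2\Big(\pi_j+\frac1{\lambda W}\Big)-\frac{\theta w_j\pi_j}2=\frac{\theta w_j}{2\lambda W}.$$

Each such step decreases $W$ by $w_j$, and $\theta/k\le W\le\theta k$. So the ratios $w_j/W$ sum to at most $1+2\ln k\le3\lambda$, and these steps add at most 1 to $\Phi$ in total. □

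**Lemma 21** *If $\Phi\le C\lambda$ held just before every purchase so far, then the pool has at most $4\mu N_r$ links.*

**Proof:** Consider a purchase. Since $j$ has the least price and all coefficients are at least $\theta$, Lemma 10(ii) gives $\theta W\pi_j\le m\cdot z\le C\lambda$. Thus

$$\frac1{\lambda W}\le\ell\le\frac{2C\lambda}{\theta W}.$$

As $W$ never increases, every link bought later in the phase has level at least $1/(\lambda W)>2^{-J}\ell$.

Divide the pool into $J$ groups according to $\log_2\ell$ modulo $J$. By the previous paragraph, levels within a group are nondecreasing in order of purchase. So no group contains a cycle of at most $2h$ links. Indeed, when the last link of such a cycle was bought, the others would have formed a path allowed in step 3.

A graph on $N$ vertices with no cycle of length at most $2h$ has at most $2N^{1+1/h}$ edges (see [1]). Since $N_r\le2k$, each group has at most $4k^{1/h}N_r$ links. □

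**Proof of Theorem 4(b):** Let $B_r$ be the number of links bought so far in stage $r$. We claim that at all times

$$0\le\Phi\le C\lambda-\frac2\mu\sum_rrB_r.\tag{9}$$

This follows by induction on the steps. If (9) held before all steps so far, then Lemma 21 bounds the pools. By Lemma 20, the routing phase of stage $r$ has then added at most $1+16rN_r-2rB_r/\mu$ to $\Phi$. Now (9) follows from Lemma 10(i) and (8). Note that (8) also applies to a partial run, which can always be completed by simply retiring the remaining terminals in their stages.

By (7) and (9), the links cost at most

$$\sum_rrB_r\le C\mu\lambda/2=O(k^{1/h}\log n\log\log n).$$

Since $r\ge1/(2n)$, the number of purchases is polynomial. Every other iteration removes a link or routes a request, so the running time is polynomial.

Deposits are nonnegative, so Claim 11 applies with $\gamma=128h/\theta$. With Theorem 12(iii), this gives an $(O(\mu\lambda),O(h))$-good unsplittable routing of the small requests. Lemma 9 supplies the large requests, in the splittable and unsplittable cases.

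For the last statement of Theorem 4, take $h=\lceil2\lambda/(\varepsilon\ln\lambda)\rceil$, so that $k^{1/h}\le\lambda^{\varepsilon/2}$. □

### 3.4 Proof of Theorem 5

This subsection does not use the normalization of Section 2. Let $N=(4\Delta^2)^{50h+2}$, $k=N\Delta$ and $q=4\Delta$. There are $N$ *sites* and $N$ *hubs*, all of cost zero. We call these the *free* nodes.

**The incidence graph.** We first build a bipartite graph $H$ between requests and free nodes. Request $j$ is adjacent to two sites $s_j,t_j$ and to $\Delta$ hubs $u_{j,1},\dots,u_{j,\Delta}$. A site is full if it has degree $4\Delta$, and a hub is full if it has degree $4\Delta^2$.

Add the requests one at a time, choosing non-full neighbors whose pairwise distances in the current graph exceed $50h$. This is always possible. At most half of the sites and half of the hubs are ever full, and the neighbors already chosen exclude at most $(\Delta+1)(4\Delta^2)^{50h+1}<N/2$ nodes. The resulting graph $H$ has girth more than $50h+2$.

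**The instance.** Each site $s$ is adjacent in $G$ to $\Delta$ *labels* $(s,1),\dots,(s,\Delta)$, each of cost 1. For each request $j$, choose an independent uniformly random permutation $\phi_j$ of $\{1,\dots,\Delta\}$. Join $u_{j,i}$ to $(s_j,i)$ and to $(t_j,\phi_j(i))$, and say that these edges belong to $j$. This gives request $j$ a set of $\Delta$ *direct* paths from $s_j$ to $t_j$. The size of the instance is $n=N(2\Delta+2)\le(2\Delta)^{100h+6}$.

Spread each request evenly over its direct paths, and set $x=1$ on free nodes and $x=1/\Delta$ on labels. The degree bounds in $H$ make this feasible, so $\mathsf{LP}\le N$.

**Claim 22** *For some choice of the permutations, every set $S$ of at most $2^{-17}\sqrt\Delta\,N$ labels contains both labels of a direct path for at most $k/4$ requests.*

**Proof:** Fix $S$. At most $N/32$ sites have more than $2^{-12}\sqrt\Delta$ labels in $S$, and these sites meet at most $k/8$ requests. Each other request has a direct path in $S$ with probability at most $2^{-24}$, independently. The probability that at least $k/8$ of them do is at most $2^k\cdot2^{-3k}$. There are at most $2^k$ sets $S$, so a union bound applies. □

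**Claim 23** *An $s_j$-$t_j$ path with at most $50h/4$ free nodes contains both labels of some direct path of $j$.*

**Proof:** Labels and free nodes alternate, so the path has at most $25h$ edges. Map each label to its site, and each label-hub edge to the two-edge path in $H$ through the request it belongs to. This gives a walk from $s_j$ to $t_j$ in $H$ with at most $50h$ edges. By the girth bound, its edges together with $s_jj$ and $jt_j$ form a tree.

When $j$ is deleted from this tree, its neighbors fall into distinct components. The walk changes component only on an edge belonging to $j$, that is, between some $u_{j,i}$ and one of $s_j,t_j$. So it first enters the component of $t_j$ from some $u_{j,i}$, and it earlier entered the component of $u_{j,i}$ from $s_j$. These two steps use the labels $(t_j,\phi_j(i))$ and $(s_j,i)$. □

Now consider a splittable routing of cost at most $2^{-17}\sqrt\Delta\,N$. By the two claims, at least $3k/4$ requests use only paths with more than $50h/4$ free nodes. So one of the $2N$ free nodes has load at least

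$$\frac{3k}4\cdot\frac{50h}4\cdot\frac1{2N}=\frac{150}{128}\,hq>hq.$$

This proves Theorem 5. □

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 9:81–100, 1993.

[2] M. Andrews. Hardness of buy-at-bulk network design. In *FOCS*, pages 115–124, 2004.

[3] M. Andrews, S. Antonakopoulos, and L. Zhang. Minimum-cost network design with (dis)economies of scale. *SIAM J. Comput.*, 45(1):49–66, 2016.

[4] A. Antoniadis, S. Im, R. Krishnaswamy, B. Moseley, V. Nagarajan, K. Pruhs, and C. Stein. Hallucination helps: Energy efficient virtual circuit routing. *SIAM J. Comput.*, 49(1):37–66, 2020.

[5] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM J. Comput.*, 27(1):291–301, 1998.

[6] N. Bansal, A. Gupta, R. Krishnaswamy, V. Nagarajan, K. Pruhs, and C. Stein. Multicast routing for energy minimization using speed scaling. In *MedAlg*, pages 37–51, 2012.

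[7] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6):1704–1721, 2012. arXiv:0808.0163.

[8] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 12(1), 2016.

[9] M. Dinitz, G. Kortsarz, and R. Raz. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. *ACM Trans. Algorithms*, 12(2), 2016.

[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[11] Y. Emek, S. Kutten, R. Lavi, and Y. Shi. Approximating generalized network design under (dis)economies of scale with applications to energy efficiency. *J. ACM*, 67(1):7:1–7:33, 2020.

[12] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[13] S. Guha, A. Moss, J. Naor, and B. Schieber. Efficient recovery from power outage. In *STOC*, 1999.

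[14] P. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 19(1):104–115, 1995.

[15] R. Krishnaswamy, V. Nagarajan, K. Pruhs, and C. Stein. Cluster before you hallucinate: Approximating node-capacitated network design and energy efficient routing. In *STOC*, 2014. arXiv:1403.6207.

[16] R. Krishnaswamy, V. Nagarajan, K. Pruhs, and C. Stein. Cluster before you hallucinate: Node-capacitated network design and energy efficient routing. *SIAM J. Comput.*, 53(3):588–623, 2024.

[17] K. Li, Y. Li, and V. Nagarajan. Tight analysis for online generalized network design with power functions. arXiv:2611.30912, 2026.

[18] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

[19] A. Meyerson, K. Munagala, and S. Plotkin. Cost-distance: Two metric network design. *SIAM J. Comput.*, 38(4):1648–1659, 2008.

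[20] P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.*, 37(2):130–143, 1988.

[21] M. Skutella. Approximating the single source unsplittable min-cost flow problem. *Math. Program.*, 91:493–514, 2002.

[22] N. E. Young. Randomized rounding without solving the linear program. In *SODA*, 1995.

## A Reduction from Energy Routing to Capacitated Network Design

We use the node-copying construction of [3,15]. The bound on cost-weighted load in Definition 6 gives it a sharper analysis.

**Lemma 24** *An algorithm that finds $(\rho,\beta)$-good routings for MCNC gives a $2^\alpha(\rho+\alpha\beta^\alpha)$-approximation for EEVRP, where $\rho$ and $\beta$ are evaluated on an instance of polynomial size. The same holds for SSNC and MEEVRP.*

**Proof:** Let $q=\max\{1,\sigma^{1/\alpha}\}$. Replace each node $v$ by copies $v_1,\dots,v_k$ of capacity $q$, where $v_i$ costs $c_vq^\alpha i^{\alpha-1}$. Join all copies of adjacent nodes. Represent each terminal by a new free node adjacent to all copies of its location. In the single-sink case the sink is not copied and is left free, since its power is the same in all solutions.

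Suppose that an optimal energy routing puts load $f\ge1$ on $v$. Open the first $\lceil f/q\rceil$ copies of $v$ fully, and spread each path evenly over them. This gives a feasible LP solution, in which the copies of $v$ cost at most

$$c_v\big(q\lceil f/q\rceil\big)^\alpha\le c_v(f+q)^\alpha\le2^\alpha c_v(\sigma+f^\alpha).$$

So $\mathsf{LP}$ is at most $2^\alpha$ times the optimal energy.

Conversely, project a $(\rho,\beta)$-good routing to $G$ and remove cycles. Each copy of $v$ costs at least $c_v\sigma$, so the static power is at most $\rho\cdot\mathsf{LP}$.

For the dynamic power, fix $v$ and let $Y_i=\sum_{i'\le i}\mathsf{load}(v_{i'})$. The congestion bound gives $Y_i\le i\beta q$. The load of $v$ is at most $Y_k$, and

$$c_vY_k^\alpha=c_v\sum_i\big(Y_i^\alpha-Y_{i-1}^\alpha\big)\le\alpha c_v\sum_i(i\beta q)^{\alpha-1}\mathsf{load}(v_i)=\frac{\alpha\beta^{\alpha-1}}q\sum_i\mathsf{cost}(v_i)\,\mathsf{load}(v_i).$$

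Summing over $v$ and using Definition 6 bounds the dynamic power by $\alpha\beta^\alpha\cdot\mathsf{LP}$. □

Theorem 1 follows from the $(O(\log n),O(1))$-good routing of Subsection 2.5. For Theorem 2, use the good routing of Subsection 3.3 with $\varepsilon=(\alpha-1)/2$. The ratio is then

$$O\Big(\log^{(\alpha+1)/2}n+\Big(\frac{\log n}{\log\log n}\Big)^{\alpha}\Big)=O\Big(\Big(\frac{\log n}{\log\log n}\Big)^{\alpha}\Big),$$

since $\alpha>1$ is fixed.
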